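# Exact Minimax Risk for High Dimensional Smooth Additive Functions Based on Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $x_i=\theta+\varepsilon_i$, $i=1,\dots,n$, be noisy observations of $\theta\in\mathbb R^d$, and let $f$ be a known additive function with Hölder components of order $\beta>0$. We determine the minimax mean squared error for estimating $f(\theta)$ up to a factor $1+o(1)$. It is the sum of a Cramér–Rao term and a squared bias with an explicit constant. The Gaussian value is attained for unknown noise with only two moments whenever $\log d=o(n)$, and the formula extends to dependent coordinates. For isotropic Gaussian noise and $\beta>1$, efficient estimation and uniform asymptotic normality are possible exactly when $d=o(n^{\beta-1}\log^\beta n)$. We prove a normal approximation bound in total variation and show that no estimator can improve the order of its bias term when $d$ grows at least polynomially. The method also gives the exact minimax constant for the $\ell_1$ norm of an unrestricted normal mean.

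## 1. Introduction

We observe
$$x_i=\theta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the $\varepsilon_i$ are i.i.d. centered vectors in $\mathbb R^d$. The target is
$$f(\theta)=\sum_{j=1}^d f_j(\theta_j),\tag{1.2}$$
with known components of Hölder smoothness $\beta$.

Zhou and Li (2021) studied this problem for $\mathcal N(0,\sigma^2I_d)$ noise, using the iterative bootstrap of Koltchinskii and Zhilova (2021). For $\beta\ge2$ and $d=n^\alpha$ with $\alpha<1$, they proved asymptotic normality and the minimax rate $\sigma^2d/n$. They left three questions open: whether the plug-in estimator is optimal for $1<\beta<2$, whether the condition $\beta>1+\alpha$ is necessary for asymptotic normality, and how to justify adaptation to unknown $\sigma$.

For nonsmooth components, approximation is known to reduce the bias by a logarithmic factor (Lepski et al., 1999; Cai and Low, 2011; Collier et al., 2020; Collier and Comminges, 2019). Polyanskiy and Wu (2019) describe such risks up to constants by duality. Cai and Low found the exact constant for the $\ell_1$ norm of bounded means, but only the rate for unrestricted means.

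The closest later work is Zhou, Li and Zhang (2021). They use degenerate $U$-statistics to extend rates for nonsmooth additive functions to non-Gaussian noise with uncorrelated coordinates. Chang and Kuchibhotla (2026) develop a split-sample version for general smooth functionals. They also describe a Fourier-based estimator for additive functions, cited there as Zhou et al. (2023), which we know only through their account. To our knowledge, the exact risk has not been found, even for Gaussian noise.

**Contributions and paper organization.** Suppose each noise coordinate has variance at most $\sigma^2$ and the covariance matrix has norm at most $\lambda\sigma^2$. Our main result, Theorem 6.1, shows that the minimax risk is
$$(1+o(1))\left[M_*^2\,\frac{\lambda d\sigma^2}{n}+K_\beta^2L^2d^2\left(\frac{\sigma^2}{n\log(d/\lambda)}\right)^{\beta}\right].$$
Here $L$ is the Hölder constant, $M_*$ is the largest slope in the class, and $K_\beta$ is Korneichuk's constant. The formula includes the transition where the two terms are comparable.

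Section 3 constructs the estimators, and Section 4 bounds their nonlinear parts. Section 5 strengthens Theorem 5.1 of Zhou and Li (2021). Section 6 gives matching lower bounds and answers their first two questions. Section 7 treats unknown $\sigma$. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the supremum norm on $\mathbb R$. The variable $Z$ is standard normal, with distribution function $\Phi$. The positive numbers $\beta,L,M,\sigma$ are fixed, and $C$ denotes constants depending only on $\beta,L,M$. We put $\sigma_n=\sigma/\sqrt n$ and assume $\sigma_n\le1$.

For $\lambda\in\{1,\dots,d\}$, let $\mathcal P_\lambda$ contain all centered noise laws whose covariance $V$ satisfies
$$\max_jV_{jj}\le\sigma^2,\qquad\|V\|\le\lambda\sigma^2.$$
Put $r=d/\lambda$. The *Gaussian case* means $\varepsilon_i\sim\mathcal N(0,\sigma^2I_d)$, $\lambda=1$ and $r=d$.

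### 2.2. Hölder Class and Additive Structure

Let $\ell=\lceil\beta\rceil-1$ and $\gamma=\beta-\ell\in(0,1]$.

**Definition 1.** The class $\Sigma(\beta,L)$ consists of the functions $h:\mathbb R\to\mathbb R$ with $|h^{(\ell)}(x)-h^{(\ell)}(y)|\le L|x-y|^\gamma$. Its subclass $\mathcal H$ is defined by $\|h^{(k)}\|_\infty\le M$ for $0\le k\le\ell$. The class $\mathcal F_d^\beta$ consists of the functions (1.2) with all $f_j\in\mathcal H$.

For noninteger $\beta$ this is the class of Zhou and Li on the line. For integer $\beta$ they bound the derivative of order $\beta$, so their class is contained in one of ours.

For $\beta>1$, let $M_*=\sup_{h\in\mathcal H}|h'(0)|\in(0,M]$. The example $M\sin x$ shows that $M_*=M$ if $L\ge2M$. For $\beta\le1$ we use the conventions $M_*=0$ and $\nabla f=0$.

Let $\varphi_0$ be the odd function with $\varphi_0(x+\pi)=-\varphi_0(x)$ and $\varphi_0(x)=(2x)^\gamma/2$ on $[0,\pi/2]$. Let $\varphi\in\Sigma(\beta,1)$ be its $\ell$-th periodic antiderivative with mean zero, translated to have its maximum at $0$. Set $K_\beta=\|\varphi\|_\infty$, so that $\varphi(i\pi)=(-1)^iK_\beta$ for integers $i$. For example,
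$$K_\beta=\frac{\pi^\beta}{2}\ \ (0<\beta\le1),\qquad K_\beta=\frac{\pi^\beta}{4\beta}\ \ (1<\beta\le2),\qquad K_\beta=\frac{\pi^\beta}{8\beta}\ \ (2<\beta\le3).$$

We use the following classical result (Korneichuk, 1971; 1991, Chapter 7).

**Korneichuk's theorem.** *For each integer $i\ge1$, every $2\pi$-periodic $h\in\Sigma(\beta,L)$ is within uniform distance $K_\beta Li^{-\beta}$ of a trigonometric polynomial of degree less than $i$.*

Finally, define
$$s^2=\frac{\langle V\nabla f(\theta),\nabla f(\theta)\rangle}{n},\qquad B=\frac{K_\beta Ld\,\sigma_n^\beta}{(\log er)^{\beta/2}},\qquad R^*=\lambda dM_*^2\sigma_n^2+B^2.$$

## 3. Bias Reduction

Let $\mathcal E_\Omega$ be the entire functions of exponential type at most $\Omega$ that are real on $\mathbb R$. Put $A_\Omega(h)=\inf_{g\in\mathcal E_\Omega}\|h-g\|_\infty$. The next lemma collects classical facts in the form we need.

**Lemma 1.** *For $h\in\Sigma(\beta,L)$, the infimum is attained by some $g$, and*
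$$\|g^{(k)}-1_{\{k\le\ell\}}h^{(k)}\|_\infty\le C\Omega^{k-\beta}\qquad\text{for all }k\ge0.\tag{3.1}$$
*If $h\in\mathcal H$, then $A_\Omega(h)\le K_\beta L\Omega^{-\beta}$.*

Let $z>0$ solve $z^4e^z=r$. Then $z\le\log(er)\le Cz$, and $z\sim\log r$ as $r\to\infty$. Once $\Omega$ is chosen, $g_j\in\mathcal E_\Omega$ denotes a best approximation of $f_j$, and $A=\sum_jA_\Omega(f_j)$.

**Gaussian noise.** Take $\Omega=\sqrt z/\sigma_n$ and, with $\bar x$ the sample mean, set
$$\hat f_G=\sum_{j=1}^dG_j(\bar x_j),\qquad G_j=\sum_{k\ge0}\frac{(-\sigma_n^2/2)^k}{k!}\,g_j^{(2k)}.\tag{3.2}$$
This inversion of the heat equation goes back to Kolmogorov (1950). Zhou and Li (2019) combined it with frequency truncation.

**Unknown noise.** Let $m=\lceil16\sqrt{n\log(ed)}\rceil$, and assume $\ell\le m\le n/4$. This holds for large $n$ if $\log d=o(n)$. Take $\Omega=\sqrt{z(n-2m)}/\sigma$. Let $\tilde\theta_j$ be a median of $x_{1j},\dots,x_{mj}$, and put
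$$U_{jk}(t)=\binom{n-m}{k}^{-1}\sum_{m<i_1<\dots<i_k\le n}\ \prod_{l=1}^k(x_{i_lj}-t),\qquad U_{j0}=1,$$
$$\tilde f=\sum_{j=1}^d\sum_{k=0}^m\frac{g_j^{(k)}(\tilde\theta_j)}{k!}\,U_{jk}(\tilde\theta_j).\tag{3.3}$$
The estimator $\hat f_U$ is $\tilde f$ clipped to $[-2dM,2dM]$. Taylor corrections of this form appear in Jiao and Han (2020), Zhou, Li and Zhang (2021), and Chang and Kuchibhotla (2026).

Write $\mathbb E'$ for expectation given $x_1,\dots,x_m$, and let $\mathcal G$ be the event $\max_j|\tilde\theta_j-\theta_j|\le2\sigma$.

**Theorem 3.1.** *Let $f\in\mathcal F_d^\beta$. In the Gaussian case, $|\mathbb E\hat f_G-f(\theta)|\le A$. For every noise law in $\mathcal P_\lambda$, we have $\mathbb P(\mathcal G^c)\le e^{-m/9}$, and on $\mathcal G$,*
$$|\mathbb E'\tilde f-f(\theta)|\le A+CBe^{-m/3}.$$

**Remark 1.** The best approximation is needed only for exact constants. The convolution used in Appendix A.1 also satisfies (3.1) and gives the same rates.

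## 4. Concentration of the Remainder

Let $\bar\varepsilon$ be the mean of all the noise vectors and $\bar\varepsilon'$ the mean of the last $n-m$. Define
$$W_G=\hat f_G-\mathbb E\hat f_G-\langle\nabla f(\theta),\bar\varepsilon\rangle,\qquad W_U=\tilde f-\mathbb E'\tilde f-\langle\nabla f(\theta),\bar\varepsilon'\rangle,$$
$$\omega^2=\frac{B^2}{\log^2(er)}+1_{\{\beta>2\}}\lambda d\sigma_n^4.$$

**Theorem 4.1.** *Let $f\in\mathcal F_d^\beta$. In the Gaussian case, $\mathbb EW_G^2\le C\omega^2$. For every noise law in $\mathcal P_\lambda$, we have $\mathbb E'W_U^2\le C\omega^2$ on $\mathcal G$.*

**Remark 2.** As $n,r\to\infty$, we have $\omega^2=o(R^*)$. Two moments suffice because, given the pilot sample, (3.3) is affine in each remaining observation.

## 5. Normal Approximation

**Theorem 5.1.** *In the Gaussian case, for every $\beta>0$, $d\ge1$ and $f\in\mathcal F_d^\beta$,*
$$\mathbb E(\hat f_G-f(\theta))^2\le A^2+(s+C\omega)^2.\tag{5.1}$$
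*For $\beta\le1$, this requires only $f_j\in\Sigma(\beta,L)$. If $\beta>1$ and $\nabla f(\theta)\ne0$, then*
$$d_{TV}\Big(\frac{\hat f_G-f(\theta)}{\sigma_n\|\nabla f(\theta)\|},Z\Big)\le\frac{Cd\,\sigma_n^{\beta-1}}{\|\nabla f(\theta)\|(\log ed)^{\beta/2}}+C1_{\{\beta>2\}}\Big(\frac{\sigma_n}{\|\nabla f(\theta)\|}+\frac{d\sigma_n^2}{\|\nabla f(\theta)\|^2}\Big).\tag{5.2}$$

**Remark 3.** Suppose $\|\nabla f(\theta)\|\asymp\sqrt d$. For $\beta\ge2$, Zhou and Li bound the Kolmogorov distance by a multiple of $\sqrt d\,n^{-(\beta-1)/2}+\sqrt{(\log n)/n}$. Bound (5.2) holds in a stronger metric and divides the first term by $(\log ed)^{\beta/2}$. It replaces the second term by $(nd)^{-1/2}+n^{-1}$, and removes it for $\beta\le2$.

**Theorem 5.2.** *For every $\beta>0$, $f\in\mathcal F_d^\beta$ and noise law in $\mathcal P_\lambda$,*
$$\mathbb E(\hat f_U-f(\theta))^2\le(A+CBe^{-m/3})^2+\Big(s\sqrt{\tfrac n{n-m}}+C\omega\Big)^2+9d^2M^2e^{-m/9}.\tag{5.3}$$
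*Suppose further that $\beta>1$, $\log d=o(n)$, $r=o(n^{\beta-1}\log^\beta n)$ and $\liminf ns^2/(\lambda d)>0$. If the variables $\langle\nabla f(\theta),\varepsilon_i\rangle$ satisfy Lindeberg's condition, then $(\hat f_U-f(\theta))/s\Rightarrow\mathcal N(0,1)$.*

## 6. Minimax Lower Bound

Our lower bounds use two priors with matching moments, as in Lepski et al. (1999) and Cai and Low (2011). We join the priors by a path of product measures and apply Bhattacharyya's (1946) inequality along it. This shows that every estimator of moderate variance has a large bias somewhere. Other lower bounds on the bias–variance trade-off are given by Derumigny and Schmidt-Hieber (2020).

**Lemma 2.** *Consider the Gaussian case with continuous $f_j$. Let $k\ge1$ be an integer, $\eta>0$ and $0<\delta<1$. On compact intervals $I_j$, let $\nu_j$ be signed measures with $|\nu_j|(I_j)\le1$ and $\rho_j$ probability measures such that*
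$$\Big|\int u\,d\nu_j\Big|\le\eta\int|u^{(k)}|\,d\rho_j\qquad\text{for all smooth }u.\tag{6.1}$$
*Put $Q=\prod_jI_j$, $D=\sum_j\int f_j\,d\nu_j$ and $\tau=\eta\sqrt{d\,k!}\,\sigma_n^{-k}$. There are product priors $\mu_\pm$ on $Q$ such that*
$$\int f\,d(\mu_+-\mu_-)=2(1-\delta)D,\qquad\Big|\int\mathbb E_\theta T\,d(\mu_+-\mu_-)\Big|\le2(1-\delta)\frac{\tau v}{\delta}\tag{6.2}$$
*for every estimator $T$ with $v^2=\sup_Q\operatorname{Var}_\theta T<\infty$. Consequently,*
$$\max_Q|\mathbb E_\theta T-f(\theta)|\ge(1-\delta)(D-\tau v/\delta).\tag{6.3}$$

Fix an interval $J\subseteq\mathbb R$ with nonempty interior, and let
$$\mathcal R=\sup_{f\in\mathcal F_d^\beta}\ \inf_T\ \sup_{\theta\in J^d,\ P\in\mathcal P_\lambda}\mathbb E(T-f(\theta))^2.$$
Define $\mathcal R_G$ in the same way with the noise fixed to $\mathcal N(0,\sigma^2I_d)$.

**Theorem 6.1.** *Let $\beta>0$, $n\to\infty$, $r\to\infty$ and $\log d=o(n)$. Then*
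$$\mathcal R=(1+o(1))\left[M_*^2\,\frac{\lambda d\sigma^2}{n}+K_\beta^2L^2d^2\Big(\frac{\sigma^2}{n\log r}\Big)^\beta\right],\tag{6.4}$$
*and $\hat f_U$ attains this value. The same formula with $\lambda=1$ holds for $\mathcal R_G$ and is attained by $\hat f_G$. For $\mathcal R_G$ with $J=\mathbb R$, the condition $\log d=o(n)$ can be dropped.*

**Remark 4.** For $\beta>1$, the risk is equivalent to its Cramér–Rao term exactly when $r=o(n^{\beta-1}\log^\beta n)$. If $r\sim c\,n^{\beta-1}\log^\beta n$, the ratio tends to
$$1+\frac{c\,K_\beta^2L^2\sigma^{2\beta-2}}{M_*^2(\beta-1)^\beta}.$$

**Remark 5.** In the Gaussian case, take $f_j(x)=(L/2)\sigma_n^\beta\cos(x/\sigma_n)$, which lies in $\mathcal H$ for large $n$. Then $\mathbb E_\theta f(\bar x)=e^{-1/2}f(\theta)$. After $k$ bootstrap corrections, the absolute bias at zero is therefore $(L/2)d\sigma_n^\beta(1-e^{-1/2})^{k+1}$. So no fixed number of corrections is rate optimal when $d/n^{\beta-1}\to\infty$. For $1<\beta<2$, Zhou and Li show that the plug-in risk is $O(d/n+d^2/n^\beta)$. It is thus rate optimal exactly when $d=O(n^{\beta-1})$.

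The same threshold governs convergence in distribution.

**Theorem 6.2.** *In the Gaussian case, fix $\beta>1$ and $\alpha>0$. There is $c>0$ such that, for all large $n$ and all $d\ge n^\alpha$, some $f\in\mathcal F_d^\beta$ satisfies*
$$\inf_T\ \sup_{\theta:\,\|\nabla f(\theta)\|\ge c\sqrt d}\ \sup_y\Big|\mathbb P_\theta\Big(\frac{T-f(\theta)}{\sigma_n\|\nabla f(\theta)\|}\le y\Big)-\Phi(y)\Big|\ge c\min\Big\{1,\frac{\sqrt d\,\sigma_n^{\beta-1}}{(\log ed)^{\beta/2}}\Big\}.$$

**Remark 6.** Thus the first term of (5.2) has the optimal order in this range. Asymptotic normality, uniformly over $f$ and over $\|\nabla f(\theta)\|\ge c\sqrt d$, is possible exactly when $d=o(n^{\beta-1}\log^\beta n)$. For $d=n^\alpha$ the sharp condition is $\beta\ge1+\alpha$, with equality allowed.

Lemma 2 also applies to each individual function.

**Theorem 6.3.** *In the Gaussian case, for arbitrary continuous $f_1,\dots,f_d$ and every integer $k\ge1$,*
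$$\inf_T\sup_{\theta\in\mathbb R^d}\mathbb E^{1/2}(T-f(\theta))^2\ge\frac{\sum_jA_{\sqrt k/\sigma_n}(f_j)}{(1+\sqrt\tau)^2},\qquad\tau=2\sqrt{kd\,k!/k^k}.$$

**Corollary 6.1.** *Let $Y\sim\mathcal N(\theta,I_d)$, $0<p\le1$ and $b_p=A_1(|\cdot|^p)$. As $d\to\infty$,*
$$\inf_T\sup_{\theta\in\mathbb R^d}\mathbb E\Big(T(Y)-\frac1d\sum_j|\theta_j|^p\Big)^2=(1+o(1))\frac{b_p^2}{(\log d)^p}.$$

**Remark 7.** By Bernstein's limit theorem (see Ganzburg, 2008), $b_1$ is the Bernstein constant $0.28016\ldots$. For $p=1$, Cai and Low (2011) obtained the order $1/\log d$, with the constant $4b_1^2/(9e^2)$ in their lower bound.

## 7. Adaptation

The estimator $\hat f_U$ does not use $\beta$ or $L$, and it uses $\sigma$ only through $\Omega$. We now estimate $\sigma$ from the pilot sample. The bound $\lambda$ remains known, and equals one for uncorrelated coordinates.

Let $q=\lceil\sqrt{m\log(nd)}\rceil$ and $t=\lfloor m/(2q)\rfloor$. For each $j$, divide the variables $(x_{2i,j}-x_{2i-1,j})^2/2$, $i\le qt$, into $q$ groups of size $t$. Let $\hat V_j$ be the median of the group means. Let $\hat\sigma^2$ be $\max_j\hat V_j/(1-t^{-1/4})$, rounded up to an integer power of $1+1/n$. Compute $\hat f_U$ with $\hat\sigma$ in place of $\sigma$, and call the result $\hat f_{\rm ad}$. If all $\hat V_j$ vanish, set $\hat f_{\rm ad}=0$.

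Let $n\hat s^2$ be the sample variance of $\langle\nabla f(\check x),x_i\rangle$, $i>m$, where $\check x$ is the mean of $x_1,\dots,x_m$.

**Theorem 7.1.** *Fix $\kappa\ge3$, and restrict $\mathcal P_\lambda$ to laws with $\max_jV_{jj}=\sigma^2$ and $\max_j\mathbb E\varepsilon_{1j}^4\le\kappa\sigma^4$. Under the conditions of Theorem 6.1, formula (6.4) remains valid and is attained by $\hat f_{\rm ad}$. Under the conditions of the limit theorem in Theorem 5.2,*
$$(\hat f_{\rm ad}-f(\theta))/\hat s\Rightarrow\mathcal N(0,1).$$

## 8. Conclusion and Discussion

The minimax risk for smooth additive functions is determined by the frequency $\sqrt{n\log r}/\sigma$. Below it, bias can be removed at negligible cost. The approximation error at that frequency is unavoidable and adds to the Cramér–Rao variance. Gaussian noise is asymptotically least favorable under the covariance bounds considered here.

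Our result for dependent coordinates is a worst case over $\mathcal P_\lambda$. We have not determined the exact risk for each prescribed covariance matrix. We also do not know whether the two terms of (5.2) specific to $\beta>2$ are optimal.

## References

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 1–40.

Collier, O. and Comminges, L. (2019). Minimax optimal estimators for general additive functional estimation. arXiv:1908.11070.

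Collier, O., Comminges, L. and Tsybakov, A. B. (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli* 26, 1989–2020.

Derumigny, A. and Schmidt-Hieber, J. (2020). On lower bounds for the bias-variance trade-off. arXiv:2006.00278.

Ganzburg, M. I. (2008). *Limit Theorems of Polynomial Approximation with Exponential Weights.* Mem. Amer. Math. Soc. 192.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* 66, 4392–4418.

Kolmogorov, A. N. (1950). Unbiased estimates. *Izv. Akad. Nauk SSSR Ser. Mat.* 14, 303–326.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57, 351–386.

Korneichuk, N. P. (1971). Extremal values of functionals and the best approximation on classes of periodic functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 35, 93–124.

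Korneichuk, N. P. (1991). *Exact Constants in Approximation Theory.* Cambridge University Press.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010.

Zhou, F. and Li, P. (2021). Optimal estimation of high dimensional smooth additive function based on noisy observations. *ICML*, PMLR 139, 12813–12823.

Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.

## Appendix A. Proofs

Throughout, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function, supported in $[-1,1]$ and equal to one near zero.

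### A.1. Proof of Lemma 1

Replacing $h$ by $\Omega^\beta h(\cdot/\Omega)$, we may take $\Omega=1$. For bounded $v\in\mathcal E_1$ we use Bernstein's inequalities $\|v'\|_\infty\le\|v\|_\infty$ and $|v(x+\mathrm iy)|\le\|v\|_\infty e^{|y|}$.

Let $\zeta$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Put $u=h*\zeta\in\mathcal E_1$. All moments of $\zeta$ of positive order vanish. Taylor's formula therefore gives
$$\|u^{(k)}-h^{(k)}\|_\infty\le C\quad(k\le\ell),\qquad\|u^{(\ell+1)}\|_\infty=\|h^{(\ell)}*\zeta'\|_\infty\le C.$$
A minimizing sequence for $A_1(h)$ stays at bounded distance from $u$, so Montel's theorem gives a minimizer $g$, with $\|g-u\|_\infty\le C$. Applying Bernstein's inequality repeatedly to $g-u$ and $u^{(\ell+1)}$ proves (3.1).

Now suppose $h,\dots,h^{(\ell)}$ are bounded. By Leibniz's rule, the $2\pi i$-periodic extension of $h\chi(\cdot/i)$ belongs to $\Sigma(\beta,L+o(1))$ as $i\to\infty$. After rescaling, Korneichuk's theorem approximates it within $K_\beta(L+o(1))$ by a trigonometric polynomial with frequencies in $[-1,1]$. These polynomials are uniformly bounded. A subsequence converges locally uniformly to an element of $\mathcal E_1$ within distance $K_\beta L$ of $h$. ∎

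### A.2. Proof of Theorem 3.1

By (3.1), the following series converges absolutely, and termwise integration is justified:
$$\mathbb EG_j(\theta_j+\sigma_nZ)=\sum_{k,l\ge0}\frac{(-1)^k(\sigma_n^2/2)^{k+l}}{k!\,l!}\,g_j^{(2k+2l)}(\theta_j)=g_j(\theta_j).$$
This proves the Gaussian claim.

For general noise, $m\le n/4$ implies
$$z\le\log(ed)\le m/1024,\qquad2\sigma\Omega\le m/8.$$
Chebyshev's inequality gives $\mathbb P(|\varepsilon_{ij}|>2\sigma)\le1/4$. By Hoeffding's inequality and a union bound, $\mathbb P(\mathcal G^c)\le de^{-m/8}\le e^{-m/9}$.

Let $p_j$ be the Taylor polynomial of $g_j$ of degree $m$ at $\tilde\theta_j$. The identity $U_{jk}(t)=\sum_l\binom kl(\theta_j-t)^{k-l}U_{jl}(\theta_j)$ yields
$$\tilde f=\sum_j\sum_{k=0}^m\frac{p_j^{(k)}(\theta_j)}{k!}\,U_{jk}(\theta_j).\tag{A.1}$$
On $\mathcal G$, Taylor's theorem, (3.1) and the inequality $y^l/l!\le2^{-l}e^{2y}$ give, for $0\le k\le m$,
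$$|p_j^{(k)}(\theta_j)-g_j^{(k)}(\theta_j)|\le C\Omega^{k-\beta}\frac{(m/8)^{m+1-k}}{(m+1-k)!}\le C\Omega^{k-\beta}2^ke^{-m/3}.\tag{A.2}$$
We have $\mathbb E'\tilde f=\sum_jp_j(\theta_j)$ and $d\Omega^{-\beta}\le CB$. The case $k=0$ of (A.2) completes the proof. ∎

### A.3. Proof of Theorem 4.1

In the Gaussian case, put
$$u_j(y)=G_j(\theta_j+\sigma_ny)-g_j(\theta_j),\qquad a_j=\sigma_n(\nabla f(\theta))_j,\qquad Z_j=\bar\varepsilon_j/\sigma_n.$$
Then $W_G=\sum_j(u_j(Z_j)-a_jZ_j)$. As in A.2, $\mathbb Eu_j'(Z)=\sigma_ng_j'(\theta_j)$. By (3.1) and (3.2),
$$|\mathbb Eu_j'(Z)-a_j|\le C\sqrt z\,\Omega^{-\beta},\qquad\|u_j''\|_\infty\le C\big(ze^{z/2}\Omega^{-\beta}+1_{\{\beta>2\}}\sigma_n^2\big).\tag{A.3}$$
Since $ze^{z/2}=\sqrt d/z$, the Gaussian Poincaré inequality $\operatorname{Var}u(Z)\le\mathbb Eu'(Z)^2$ gives
$$\mathbb E(u_j'(Z)-a_j)^2\le C\omega^2/d.\tag{A.4}$$
A second application of that inequality, together with independence, gives $\mathbb EW_G^2\le C\omega^2$. For $\beta\le1$, neither this argument nor the Gaussian part of A.2 uses boundedness of $f_j$.

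For general noise, independence across observations gives, for $k,k'\ge1$,
$$\mathbb E\,U_{jk}(\theta_j)U_{j'k'}(\theta_{j'})=1_{\{k=k'\}}\binom{n-m}{k}^{-1}V_{jj'}^k.$$
Schur's inequality states that $\|V\circ H\|\le\max_jV_{jj}\,\|H\|$ for the entrywise product of positive semidefinite matrices. Hence the matrix $(V_{jj'}^k)$ has norm at most $\lambda\sigma^{2k}$.

By (A.1), (A.2) and (3.1), on $\mathcal G$ the coefficient of $U_{jk}(\theta_j)/k!$ in $W_U$ is at most
$$c_k=M1_{\{2\le k\le\ell\}}+C\Omega^{k-\beta}(1+2^ke^{-m/3})$$
in absolute value. Since $k!\binom{n-m}k\ge(n-2m)^k$,
$$\mathbb E'W_U^2\le\lambda d\sum_{k=1}^m\frac{c_k^2}{k!}\Big(\frac{\sigma^2}{n-2m}\Big)^k\le C\lambda d\Big[1_{\{\beta>2\}}\sigma_n^4+\Omega^{-2\beta}\big(e^z+e^{4z-2m/3}\big)\Big].$$
Now use $4z\le2m/3$ and $\lambda de^z=d^2/z^4$. ∎

### A.4. Proofs of Theorems 5.1 and 5.2

Bounds (5.1) and (5.3) follow from Theorems 3.1 and 4.1 by the bias–variance decomposition. For (5.3), apply it conditionally on the pilot sample. Clipping cannot increase the error, and it bounds the error by $3dM$ on $\mathcal G^c$.

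For (5.2) we use Stein's method as in Chatterjee (2009). Let $S=\sum_ju_j(Z_j)/s$, and let $Z_j'$ be further independent standard normals. Put
$$\xi_j=u_j'(Z_j)-a_j,\qquad\tilde\xi_j=\int_0^1u_j'\big(tZ_j+\sqrt{1-t^2}Z_j'\big)\,dt-a_j.$$
For $\phi$ with bounded continuous derivative, the Gaussian covariance identity gives
$$\mathbb E[S\phi(S)]=\mathbb E[\Gamma\phi'(S)],\qquad\Gamma=s^{-2}\sum_j(a_j+\xi_j)(a_j+\tilde\xi_j).$$
For continuous $H:\mathbb R\to[0,1]$, Stein's equation $\phi'(y)-y\phi(y)=H(y)-\mathbb EH(Z)$ has a solution with $\|\phi'\|_\infty\le2$. Therefore $d_{TV}(S,Z)\le2\mathbb E|\Gamma-1|$.

The pairs $(\xi_j,\tilde\xi_j)$ are independent over $j$. Both members obey the mean bound in (A.3) and the second moment bound (A.4). Since $\sum_ja_j^2=s^2$,
$$\mathbb E|\Gamma-1|\le C\Big(\frac{\sqrt{dz}\,\Omega^{-\beta}}{s}+\frac{\omega}{s\sqrt d}+\frac{\omega^2}{s^2}\Big).$$
The three terms bound, in order, the mean of $\sum_ja_j(\xi_j+\tilde\xi_j)$, its standard deviation, and $\mathbb E|\sum_j\xi_j\tilde\xi_j|$, each divided by $s^2$.

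The first term is at most $CB/s$, because $z\le d$. The bias adds at most $A/s\le CB/s$ to the total variation distance. We may assume $B\le s$, since otherwise (5.2) is trivial. Substituting the definition of $\omega$ proves (5.2).

Under the assumptions of the limit theorem in Theorem 5.2,
$$B^2/s^2=O\big(rn^{1-\beta}/\log^\beta(er)\big)\to0.$$
Hence $\omega/s\to0$. Also $m/n\to0$ and $\mathbb P(\mathcal G)\to1$. It follows that
$$\tilde f-f(\theta)=\langle\nabla f(\theta),\bar\varepsilon'\rangle+o_P(s).$$
Since $s=o(d)$, clipping occurs with probability tending to zero. Lindeberg's theorem finishes the proof. ∎

### A.5. Proof of Lemma 2

By sufficiency, we may replace $T$ by its conditional expectation given $\bar x$. Its mean $\Lambda(\theta)=\mathbb E_\theta T$ is smooth, and
$$\partial_j^k\Lambda(\theta)=\sigma_n^{-k}\,\mathbb E_\theta[TH_k(Z_j)],$$
where $H_k$ is the monic Hermite polynomial. The variables $H_k(Z_j)/\sqrt{k!}$, $j\le d$, are centered and orthonormal. By Bessel's inequality and Cauchy–Schwarz,
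$$\sum_j|\partial_j^k\Lambda(\theta)|\le\sqrt{d\,k!}\,\sigma_n^{-k}(\operatorname{Var}_\theta T)^{1/2}.\tag{A.5}$$

Condition (6.1) implies $\nu_j(I_j)=0$. Choose probability measures $\pi_j\ge|\nu_j|$ on $I_j$. For $|t|\le1$, define the probability measures
$$\mu_{j,t}=(1-\delta)(\pi_j+t\nu_j)+\delta\rho_j,\qquad\mu_t=\bigotimes_j\mu_{j,t}.$$
Set $\mu_\pm=\mu_{\pm1}$. The first part of (6.2) follows from additivity.

Write $\mu_t^{-j}$ for the product without its $j$-th factor. By (6.1), the inequality $\delta\rho_j\le\mu_{j,t}$, and (A.5),
$$\begin{aligned}\Big|\frac{d}{dt}\int\Lambda\,d\mu_t\Big|&=(1-\delta)\Big|\sum_j\iint\Lambda\,d\nu_j\,d\mu_t^{-j}\Big|\\&\le\frac{(1-\delta)\eta}{\delta}\int\sum_j|\partial_j^k\Lambda|\,d\mu_t\le\frac{(1-\delta)\tau v}{\delta}.\end{aligned}$$
Integrating over $t$ proves the second part of (6.2). Subtracting the two parts gives (6.3). ∎

### A.6. Two Constructions

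**Lemma 3.** *For $0<\delta<1$ there is an integer $c_\delta\ge1$ with the following property. For $k\ge1$, put*
$$p=c_\delta k,\qquad\Omega=\frac{\sqrt k}{(1-\delta)\sigma_n},\qquad a=\frac{p\pi}{\Omega}.$$
*There is a signed measure $\nu$ on $[-a,a]$ of total variation norm one such that $\int\varphi(\Omega x)\,d\nu=K_\beta$, and (6.1) holds with a value of $\eta$ for which*
$$\tau^2\le4e\,c_\delta k^{3/2}de^{-k}.\tag{A.6}$$

*Proof.* Give the point $i\pi/\Omega$ mass $(-1)^i4^{-p}\binom{2p}{p+i}$ for $|i|\le p$. The norm and the integral of $\varphi(\Omega\,\cdot)$ are as stated. The Fourier transform of $\nu$ is $\sin^{2p}(\pi t/(2\Omega))$.

The measure annihilates polynomials of degree less than $k$. Taylor's formula therefore gives $\int u\,d\nu=\int u^{(k)}\psi$, with $\psi$ supported in $[-a,a]$ and $|\hat\psi(t)|=|\hat\nu(t)|/|t|^k$. By Cauchy–Schwarz and Plancherel's identity,
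$$\|\psi\|_1^2\le p\,\Omega^{-2k}\int\frac{\sin^{4p}(\pi t/2)}{t^{2k}}\,dt.$$
The region $|t|\ge1-\delta$ contributes at most $2(1-\delta)^{-2k}$ to the integral. Elsewhere the integrand is at most $(\pi/2)^{2k}\cos^{4p-2k}(\pi\delta/2)$, which is at most one if $c_\delta$ is large enough.

Thus (6.1) holds with $\rho(dx)=|\psi(x)|\,dx/\|\psi\|_1$ and $\eta=2\sqrt p\,((1-\delta)\Omega)^{-k}$. This gives $\tau^2=4pd\,k!/k^k$, and (A.6) follows from $k!\le ek^{k+1/2}e^{-k}$. ∎

The next lemma inserts the extremal oscillation into any member of $\mathcal H$ while asymptotically preserving its slope.

**Lemma 4.** *Let $\beta>1$ and $h_0\in\mathcal H$, and let $P$ be the Taylor polynomial of $h_0$ of degree $\ell$ at zero. If $a\to0$ and $\Omega\to\infty$, there are $h\in\mathcal H$ and numbers $c\to1$ such that*
$$h(x)=c\,\{P(x)+L\Omega^{-\beta}\varphi(\Omega x)\}\qquad\text{for }|x|\le2a.$$

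*Proof.* Call the function in braces $h_1$. It belongs to $\Sigma(\beta,L)$, and
$$\epsilon:=\max_{|x|\le2a}|h_1^{(\ell)}(x)-h_0^{(\ell)}(x)|\to0.$$
Define $h_2$ by requiring $h_2=h_1$ on $[-2a,2a]$ and, on all of $\mathbb R$,
$$h_2^{(\ell)}=\operatorname{median}\{h_0^{(\ell)}-\epsilon,\ h_1^{(\ell)},\ h_0^{(\ell)}+\epsilon\}.$$
Pointwise maxima and minima preserve a common Hölder bound, so $h_2\in\Sigma(\beta,L)$. Integrating from zero shows that $h_2-h_0\to0$ in $C^\ell[-1,1]$.

Put $h_3=h_0+\chi(h_2-h_0)$. Its derivatives of orders $0,\dots,\ell$ are bounded by $M+o(1)$. By Leibniz's rule, $h_3^{(\ell)}$ differs from $(1-\chi)h_0^{(\ell)}+\chi h_2^{(\ell)}$ by a function tending to zero in $C^1(\mathbb R)$. The increments of this convex combination are at most $L|x-y|^\gamma+\epsilon|\chi(x)-\chi(y)|$. Hence $h_3\in\Sigma(\beta,L+o(1))$, and $h=ch_3$ lies in $\mathcal H$ for suitable $c\to1$. ∎

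### A.7. Proof of Theorem 6.1

The bracket in (6.4) is asymptotic to $R^*$.

*Upper bound.* Lemma 1 gives $A\le(1+o(1))B$. Also $s^2\le\lambda dM_*^2\sigma_n^2$ and $\omega^2=o(R^*)$. If $\log d=o(n)$, then $m=o(n)$. Finally, $d^2e^{-m/9}=o(B^2)$, because $m\ge16\sqrt{n\log(er)}$. The upper bounds now follow from (5.1) and (5.3).

*Lower bound, Step 1: a point of large bias.* First consider the Gaussian case with $\log d=o(n)$. By translation, assume zero is interior to $J$. Fix $\delta\in(0,1)$ and apply Lemma 3 with $k=\lceil(1+\delta)\log d\rceil$. Then
$$\tau\to0,\qquad\Omega\to\infty,\qquad a\to0,\qquad a/\sigma_n\to\infty.$$

If $\beta>1$, choose $h_0\in\mathcal H$ with $h_0'(0)\ge(1-\delta)M_*$, and let every $f_j$ be the function $h$ of Lemma 4. If $\beta\le1$, take $f_j=L\Omega^{-\beta}\varphi(\Omega\,\cdot)$, which lies in $\mathcal H$ for large $n$. The measure $\nu$ annihilates $P$ once $k>\ell$. With $\nu_j=\nu$, both cases give
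$$D=(1+o(1))\,dK_\beta L\Omega^{-\beta}=(1+o(1))\frac{(1-\delta)^\beta}{(1+\delta)^{\beta/2}}\,B.$$

Let $T$ have maximal risk $R$ over $J^d$, and write $b(\theta)=\mathbb E_\theta T-f(\theta)$. We may assume $R\le R^*$, since otherwise there is nothing to prove. By (6.3), some $\theta^0\in[-a,a]^d$ satisfies
$$|b(\theta^0)|\ge(1-\delta)D-o(\sqrt{R^*}).\tag{A.7}$$
For $\beta\le1$, letting $\delta\downarrow0$ after $n\to\infty$ proves the claim.

*Step 2: large variance and large bias at the same point.* Let $\beta>1$. Let $\varsigma\in\{-1,1\}$ satisfy $\varsigma b(\theta^0)=|b(\theta^0)|$, and write $\mathbf 1=(1,\dots,1)$. Maximize
$$u\longmapsto\varsigma b(\theta^0+u\mathbf 1)-2\sqrt{R^*}\,|u|/a$$
over $[-a,a]$. This function is nonnegative at zero. It is negative at both endpoints, because $|b|\le\sqrt{R^*}$ on $J^d$. Hence it has an interior maximizer $u^*$.

The point $\theta^1=\theta^0+u^*\mathbf 1\in[-2a,2a]^d$ then satisfies
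$$|b(\theta^1)|\ge|b(\theta^0)|,\qquad\Big|\sum_j\partial_jb(\theta^1)\Big|\le2\sqrt{R^*}/a=o(d).$$
The last step uses $\sqrt{R^*}=O(d\sigma_n)$ and $a/\sigma_n\to\infty$.

On $[-2a,2a]$ we have $h'=h_0'(0)+o(1)$ uniformly. Applying (A.5) with derivative order one to $\Lambda=f+b$ gives
$$\operatorname{Var}_{\theta^1}T\ge\big((1-\delta)^2M_*^2-o(1)\big)d\sigma_n^2.$$
Since $R\ge b(\theta^1)^2+\operatorname{Var}_{\theta^1}T$, we may add this bound to the squared bias from (A.7). Letting $\delta\downarrow0$ yields $\liminf\mathcal R_G/R^*\ge1$.

*Step 3: arbitrary $d$ when $J=\mathbb R$.* It remains to treat subsequences with $\log d\ge\sqrt n$. Along them $R^*\sim B^2$. Step 1 with $f_j=L\Omega^{-\beta}\varphi(\Omega\,\cdot)$ then suffices for every $\beta$, and it does not need $a\to0$.

*Step 4: dependent coordinates.* Form $\lfloor r\rfloor$ blocks of $\lambda$ coordinates. Within a block, use the same parameter, the same component function and the same $\mathcal N(0,\sigma^2)$ noise variable. Make the blocks independent. On the remaining coordinates, fix the parameter and set the noise and the component functions to zero.

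This law belongs to $\mathcal P_\lambda$. The experiment is the Gaussian one in dimension $\lfloor r\rfloor$, with the target multiplied by $\lambda$. Multiplying its lower bound by $\lambda^2$ and using $\lambda\lfloor r\rfloor\sim d$ proves (6.4). ∎

### A.8. Proof of Theorem 6.2

Apply Lemma 3 with $\delta=1/2$ and $k=\lceil(2+\beta/\alpha)\log d\rceil$. By (A.6), $\tau=o(n^{-\beta/2})$.

Let $d'=\lfloor d/2\rfloor$. For $j\le d'$, take $f_j=L\Omega^{-\beta}\varphi(\Omega\,\cdot)$ and $\nu_j=\nu$. For $j>d'$, take $I_j=\{0\}$, $\nu_j=0$ and $f_j\in\mathcal H$ with $f_j'(0)\ge M_*/2$. Then $D=d'K_\beta L\Omega^{-\beta}$, and on $Q$,
$$M_*\sqrt{d/8}\le\|\nabla f(\theta)\|\le M\sqrt d.$$

By (6.2), the means of $f$ under $\mu_\pm$ are $c_0\pm D/2$ for some $c_0$. The random part of $f(\theta)$ is a sum of $d'$ independent terms bounded by $D/d'$. Hoeffding's inequality gives
$$\mu_+(f<c_0+D/4)\le e^{-d'/32},\qquad\mu_-(f>c_0-D/4)\le e^{-d'/32}.$$

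Let $\Delta$ be the largest Kolmogorov distance of the standardized estimator from $\mathcal N(0,1)$ over $Q$. Put
$$y=\frac{D}{4M\sigma_n\sqrt d}\asymp\frac{\sqrt d\,\sigma_n^{\beta-1}}{(\log ed)^{\beta/2}}.$$
Under the two mixture distributions,
$$\mathbb P_+(T\le c_0)\le\Phi(-y)+\Delta+e^{-d'/32},\qquad\mathbb P_-(T\le c_0)\ge\Phi(y)-\Delta-e^{-d'/32}.$$
Apply (6.2) to $1_{\{T\le c_0\}}$, whose variance is at most $1/4$. It shows that these probabilities differ by at most $\tau$. Therefore
$$2\Delta\ge\Phi(y)-\Phi(-y)-\tau-2e^{-d'/32}.$$
The last two terms are $o(\min\{1,y\})$, which proves the theorem. ∎

### A.9. Proofs of Theorem 6.3 and Corollary 6.1

Put $\Omega=\sqrt k/\sigma_n$ and $\eta=2\sqrt k\,\Omega^{-k}$. We first prove a weak form of the Akhiezer–Krein–Favard inequality: if $u^{(k-1)}$ is Lipschitz, then
$$A_\Omega(u)\le\eta\|u^{(k)}\|_\infty.\tag{A.8}$$
By scaling, it suffices to treat $\Omega=1$. Define a real function $\psi$ by $\hat\psi(t)=(\mathrm it)^{-k}$ for $|t|\ge1$ and $\hat\psi(t)=(-\mathrm it)^k$ for $|t|\le1$. This transform is continuous, and
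$$\|\psi\|_1^2\le\pi\int(1+x^2)\psi(x)^2\,dx=\tfrac12\big(\|\hat\psi\|_2^2+\|\hat\psi'\|_2^2\big)\le4k.$$
The tempered distribution $u-\psi*u^{(k)}$ has Fourier transform supported in $[-1,1]$. By the Paley–Wiener–Schwartz theorem it belongs to $\mathcal E_1$, which proves (A.8).

For continuous $h$ and $I=[-i,i]$, set
$$D_i(h)=\inf_{u\text{ smooth}}\Big\{\max_I|h-u|+\eta\max_I|u^{(k)}|\Big\}.$$
This is the distance from $(h,0)$ to the subspace $\{(u,\eta u^{(k)})\}$ of $C(I)\times C(I)$ with the sum norm. The Hahn–Banach and Riesz theorems give measures $\nu,\rho'$ of norm at most one such that
$$\int h\,d\nu=D_i(h),\qquad\int u\,d\nu=-\eta\int u^{(k)}\,d\rho'.$$
Thus (6.1) holds for any probability measure $\rho\ge|\rho'|$. Apply (6.3) with $\delta=\sqrt\tau/(1+\sqrt\tau)$. For an estimator of maximal risk $R$, we obtain
$$\sum_jD_i(f_j)\le\sqrt R\Big(\frac1{1-\delta}+\frac\tau\delta\Big)=(1+\sqrt\tau)^2\sqrt R.$$

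The sequence $D_i(h)$ is nondecreasing, and it remains to show that its limit is at least $A_\Omega(h)$. Suppose the limit is finite. Choose near-minimizers $u_i$ along a subsequence for which the two terms in braces converge, say to $\alpha_1$ and $\alpha_2$.

On each compact interval, $u_i$ and $u_i^{(k)}$ are uniformly bounded, and hence so are the intermediate derivatives. The Arzelà–Ascoli theorem gives a limit $u$ with $\|h-u\|_\infty\le\alpha_1$ and $u^{(k-1)}$ Lipschitz with constant $\alpha_2/\eta$. By (A.8), $A_\Omega(h)\le\alpha_1+\alpha_2=\lim_iD_i(h)$. This proves Theorem 6.3.

For the corollary, $|\cdot|^p\in\Sigma(p,1)$, and scaling gives $A_\Omega(|\cdot|^p)=b_p\Omega^{-p}$. We have $b_p>0$, because the infimum is attained and $|\cdot|^p$ is not entire. Bound (5.1), with $\sigma_n=1$ and $s=0$, gives the upper bound. Theorem 6.3 with $k=\lceil\log d+2\log\log d\rceil$ gives the lower bound, since $\tau\to0$. ∎

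### A.10. Proof of Theorem 7.1

The noise laws used in A.7 satisfy the added restrictions, so the lower bound is unchanged.

Since $\log d=o(n)$, we have $m/\log(nd)\to\infty$. Hence $t\to\infty$ and $q/\log(nd)\to\infty$. Each variable $(x_{2i,j}-x_{2i-1,j})^2/2$ has mean $V_{jj}$ and variance at most $4\kappa\sigma^4$. A group mean therefore deviates from $V_{jj}$ by more than $t^{-1/4}\sigma^2$ with probability at most $4\kappa t^{-1/2}$, which is eventually below $1/4$.

By Hoeffding's inequality, outside an event of probability at most $de^{-q/8}$,
$$\sigma\le\hat\sigma\le(1+o(1))\sigma.$$
The exceptional event contributes at most $9M^2d^3e^{-q/8}=o(B^2)$ to the risk. The statistic $\hat\sigma$ depends only on the pilot sample and takes countably many values. When the display and $\mathcal G$ both hold, the conditional bounds of Theorems 3.1 and 4.1 apply with $\hat\sigma$ in place of $\sigma$. The arguments of A.4 and A.7 then give the risk bound and $(\hat f_{\rm ad}-f(\theta))/s\Rightarrow\mathcal N(0,1)$.

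It remains to prove $\hat s/s\to1$ in probability. Put $w=\nabla f(\check x)-\nabla f(\theta)$. The derivatives $f_j'$ are uniformly Hölder of order $\min\{\beta-1,1\}$, so $\mathbb E\|w\|^2=o(d)$. The sample variance of $\langle w,x_i\rangle$, $i>m$, thus has expectation at most $\lambda\sigma^2\mathbb E\|w\|^2=o(ns^2)$.

By Lindeberg's condition, the sample variance of $\langle\nabla f(\theta),x_i\rangle$, $i>m$, divided by $ns^2$, tends to one in probability. The triangle inequality for sample standard deviations completes the proof. ∎
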